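# Greedier is Better: Which Guidance Gradients Help for Every Target?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free guidance of a flow model replaces the Jacobian of the flow by something cheaper. Blasingame and Liu (2025) arrange these replacements on a ladder, from the greedy one-step gradient through Runge–Kutta lookaheads to the end-to-end gradient. We ask which of them improve a linear loss in expectation for *every* target distribution. No finite rung does: for every lookahead scheme and every guidance schedule, there is a target on which guidance is worse than doing nothing. Yet the rule one step *below* the ladder, which drops the Jacobian altogether, always works. It needs no regularity and no small step size, it keeps the output within a dimension-free relative entropy of the target, and it approaches the global optimum as the step size grows.

## 1 Introduction

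To steer a flow model toward a low loss, one would like to pull the gradient of the loss back through the remaining flow. This is expensive, so in practice one differentiates through a short *lookahead* instead. Blasingame and Liu (2025) observed that posterior guidance is the lookahead consisting of a single Euler step, and called it the *greedy* strategy. They proposed more steps, or higher-order steps, as a way of buying accuracy with compute.

Their analysis bounds truncation errors. The constants depend on the target, and the step $\gamma_1-\gamma_t$ in their Theorems 5.3 and 5.4 is infinite when the terminal noise vanishes. These bounds therefore leave the sign of the effect undetermined: does the guided sampler do better than the unguided one?

We study this question for linear losses. In that case every method starts from the same loss gradient, so the methods differ only in the Jacobian they use.

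> Ignoring the Jacobian is safe for every target. Approximating it with any fixed solver is not.

**Contributions.** We prove a distribution-free improvement theorem for Jacobian-free guidance, valid for all schedules and step sizes (Section 4). To our knowledge, earlier justifications assumed a positive semidefinite flow Jacobian, which fails in general. We then construct targets that look Gaussian at every noise level a lookahead visits, but respond to guidance in a different way (Section 5). These targets defeat every lookahead, and they show that no other constant direction can be certified (Section 6).

## 2 Preliminaries

Let $X_1\sim q$ have a finite mean, and let $X_0\sim\mathcal N(0,I_d)$ be independent of it. Consider the affine Gaussian path $\alpha_tX_1+\sigma_tX_0$. We remove the schedule by using the noise level $s=\sigma_t/\alpha_t=1/\gamma_t$ and the state $z=x/\alpha_t$. Let $p_s$ be the density of $Z_s=X_1+sX_0$, with $p_0=q$. Define

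$$D_s(z)=\mathbb E[X_1\mid Z_s=z],\qquad \epsilon_s(z)=\mathbb E[X_0\mid Z_s=z]=\frac{z-D_s(z)}s=-s\nabla\log p_s(z).$$

Thus $D_s$ is the exact target prediction model, and $\nabla D_s(z)=s^{-2}\operatorname{Var}(X_1\mid Z_s=z)\succeq0$.

The flow solves $\dot z_s=\epsilon_s(z_s)$ with $s$ decreasing. Write $T_{s,r}$ for the map from level $s$ to level $r\le s$. The field $\epsilon_s$ is smooth for $s>0$, the densities $p_s$ solve its continuity equation, and $\mathbb E|\epsilon_s(Z_s)|\le\sqrt d$. Under these conditions $T_{s,r}$ is defined almost everywhere and maps $p_s$ to $p_r$ (Ambrosio, Gigli and Savaré, 2008, Proposition 8.1.8). Trajectories have finite expected length, so this also holds for $r=0$.

We use the entropy inequality

$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f,\tag{1}$$

and we identify a random variable with its law inside $\mathrm{KL}$. The norm $\|\cdot\|_{C^k}$ is the supremum, over the whole space, of the operator norms of the derivatives of orders $0,\dots,k$.

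## 3 An overview of guidance with lookahead

Fix a unit vector $v$ and the loss $\mathcal L(x)=-\langle v,x\rangle$. A *schedule* consists of levels $S=s_1\ge\dots\ge s_N>s_{N+1}=0$ and step sizes $\eta_1,\dots,\eta_N>0$. Repeated levels represent inner optimization steps.

The guided sampler starts from $Z_S$. At level $s_j$ it replaces $z$ by $z+\eta_jg_j(z)$, and then it follows the flow to level $s_{j+1}$. Call its output $\widetilde X$.

> **Problem statement.** For which rules $g_j$ is
> $$\mathrm{gain}:=\mathbb E\mathcal L(X_1)-\mathbb E\mathcal L(\widetilde X)$$
> nonnegative for every target $q$?

### 3.1 Lookahead gradients

**Definition 3.1.** A *lookahead* from level $s$ is a map

$$\Psi(z)=\sum_{i=1}^kb_iD_{r_i}(\zeta_i),\qquad \zeta_i=a_iz+\sum_{l<i}a_{il}D_{r_l}(\zeta_l).$$

The levels $r_i\in(0,s]$ and the real coefficients do not depend on $q$, and they satisfy $\sum_ib_i=1$ and $a_i+\sum_la_{il}=1$. The associated guidance direction is $g=\nabla\Psi^\top v$.

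The greedy strategy is $\Psi=D_s$. The midpoint rule in $s$ is $\Psi(z)=2D_{s/2}\big(\tfrac12(z+D_s(z))\big)-D_s(z)$.

More generally, take any consistent explicit Runge–Kutta method with the usual row-sum condition, on any grid, with stage levels in $(0,s]$. Apply it either in $s$ or along the path $(\alpha_t,\sigma_t)=(t,1-t)$. If $q$ is a point mass, trajectories have constant velocity, so the stages and the output are exact. This gives the form above. In particular, the definition covers the Euler, multi-step Euler and midpoint lookaheads of Blasingame and Liu.

### 3.2 Jacobian-free guidance

The cheapest rule takes $g_j=v$. It can be viewed as a lookahead with zero steps, and it is not of the form in Definition 3.1. Flow maps need not be monotone (Pierret et al., 2026), so this rule can harm individual samples.

## 4 An entropic perspective on guidance

Suppose we translate the state. The flow will then try to undo the translation, and we need to know whether it can overcorrect. For a general target we have no useful control of the flow Jacobian, so we track relative entropy instead.

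> **Key insight 1.** A push $h$ at level $s$ adds at most $|h|/s$ to $\sqrt{2\,\mathrm{KL}}$. That quantity bounds the mean velocity for the remaining time $s$, so the flow can take back at most $|h|$.

We state the result for arbitrary deterministic pushes $z\mapsto z+h_j$ with $h_j\neq0$. Let $\xi_j$ be the guided state just before push $j$, and put

$$\mu_j=\sum_{i\le j}\frac{|h_i|}{s_i},\qquad \beta_j=\frac{|h_j|}{s_j\mu_j},\qquad G_j=\int_0^1\mathbb E\Big\langle \frac{h_j}{|h_j|},\,D_{s_j}(\xi_j+\theta h_j)-D_{s_j}(\xi_j)\Big\rangle\,d\theta .$$

Then $\beta_1=1$ and $G_j\ge0$. The number $G_j$ is the gain that the greedy lookahead *predicts* for a fraction $\theta$ of the push, averaged over $\theta$.

**Theorem 4.1 (Response to constant pushes).** *For every target with a finite mean,*

$$\mathrm{KL}(\widetilde X\|q)\le\tfrac12\mu_N^2,\qquad\quad \Big|\mathbb E\widetilde X-\mathbb EX_1-\sum_jh_j\Big|\le\sum_j|h_j|-\sum_j\beta_jG_j .$$

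**Corollary 4.2 (Jacobian-free guidance always helps).** *Let $g_j=v$. For every target with a finite mean and every schedule,*

$$\mathrm{gain}\ \ge\ \sum_j\beta_jG_j\ \ge\ G_1\ \ge\ 0 .$$

*The gain is strictly positive unless $\mathcal L(X_1)$ is almost surely constant. As $\eta_1\to\infty$, the expected loss converges to $\inf_{\operatorname{supp}q}\mathcal L$, whatever the later step sizes are.*

The proofs are in Appendix B.

**Remark 4.3.** The entropy bound shows that the output lies in the support of $q$, although the pushes are never projected onto it. The bound is asymptotically attained by parallel pushes with $q=\mathcal N(0,\lambda^2I)$ and $\lambda\to0$.

**Remark 4.4.** For one small push and a compactly supported target, $G_1$ is half the predicted gain, to first order. So the flow delivers at least half of what the greedy lookahead predicts. No constant above $2/\pi$ is possible. Indeed, for $q$ uniform on $\{-1,1\}$ we have $T_{S,0}=\operatorname{sign}$, so the true gain per unit step is $2p_S(0)$. The predicted gain per unit step is $p_S(0)\int\operatorname{sech}(u)e^{-S^2u^2/2}\,du$, and the integral tends to $\pi$ as $S\to0$.

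## 5 Is looking ahead safe?

One might expect that multiplying $v$ by the posterior covariance could only improve it. In fact it can reverse the direction, even in the plane.

**Proposition 5.1 (Greedy reversal).** *For all $S,\varepsilon>0$ there are a mixture of three Gaussians on $\mathbb R^2$ and a unit vector $v$ with the following property. With probability at least $1-\varepsilon$, the angle between $\nabla D_S(Z_S)v$ and the end-to-end gradient $\nabla T_{S,0}(Z_S)^\top v$ exceeds $\pi-\varepsilon$.*

The example uses rare outliers, which dominate the covariance but barely move the flow. A better lookahead might detect them. To treat all lookaheads at once, we build targets that leave nothing to detect.

> **Key insight 2.** Part of the data can be encoded in extra coordinates that become readable only below a critical noise level. Seen from the original coordinates, the deterministic flow then draws that part from its posterior at the critical level.

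Fix $2\times2$ matrices $0\prec\Gamma\prec\Sigma$, set $c=1/4$, and define

$$R_s=(\Sigma+s^2I)^{1/2},\qquad Q=\Gamma^{1/2}(\Gamma+c^2I)^{-1/2},$$

$$M=\big[Q+(I-Q)(\Sigma-\Gamma)R_c^{-2}\big]R_cR_1^{-1}.\tag{2}$$

Write states as $z=(y,w)\in\mathbb R^2\times\mathbb R^n$. Let $\bar p_s$ and $\bar D_s$ be the noisy density and the prediction model of the Gaussian target $\mathcal N(0,\Sigma\oplus I_n)$.

**Theorem 5.2 (Gaussian appearance, different response).** *For each $S\ge1$ there are targets $q_n$ on $\mathbb R^2\times\mathbb R^n$, for a sequence $n\to\infty$, whose $y$-marginal is $\mathcal N(0,\Sigma)$ and which satisfy:*

*(a) $\|\log(p_s/\bar p_s)\|_{C^3}\le n^{-2}$ for all $s\in[1,S]$. Hence $\|D_s-\bar D_s\|_{C^2}\le S^2n^{-2}$ at these levels.*

*(b) Along the unguided flow $z_s=(y_s,w_s)$, the pair $(y_1,y_0)$ converges in law to a centered Gaussian pair with $\mathbb E[y_0\mid y_1]=My_1$.*

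The matrix $\Gamma$ is invisible in (a), but it controls the response in (b). The proofs for this section are in Appendix C.

## 6 Euler and all of its refinements

For a Gaussian target, a lookahead multiplies $v$ by a function of the covariance that vanishes at zero. On a small anisotropic Gaussian, this turns $v$ by an angle bounded away from zero. A suitable hidden $\Gamma$ converts any such turn into a loss.

**Theorem 6.1 (Every lookahead can backfire).** *Fix any schedule, and any lookahead $\Psi_j$ from each of its levels. There are a target with a smooth density and Gaussian tails, and a unit vector $v$, for which guidance with $g_j=\nabla\Psi_j^\top v$ has strictly negative gain.*

The lookaheads here use the exact prediction model of that target. The same construction singles out the direction $v$.

**Theorem 6.2 (No other direction can be certified).** *Fix $S\ge1$, a $2\times2$ matrix $\Sigma_0\succ0$ and a unit vector $v\in\mathbb R^2$. Let $g\in\mathbb R^2$ not be a nonnegative multiple of $v$. For every sufficiently small $\lambda>0$ there are targets $q_n$ satisfying Theorem 5.2(a) with $\Sigma=\lambda^2\Sigma_0$, such that the following holds. For each $\eta>0$ and all large $n$, the single push $\eta(g,0)$ at level $S$ has negative gain for the loss $-\langle v,y\rangle$.*

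Thus it does not suffice to know the prediction model and its first two derivatives everywhere, at all levels in $[1,S]$, to any fixed precision. The direction $v$, by contrast, is certified without a single evaluation. The proofs are in Appendix D.

## 7 Conclusion

A longer lookahead can give a more accurate gradient for a given regular target. It never gives a guarantee that holds for all targets, even for linear losses. Dropping the Jacobian does give such a guarantee, because translations change relative entropy in a controlled way and the flow never increases it.

## Organization of the appendix

Appendix A compares our results with earlier work. Appendices B, C and D contain the proofs for Sections 4, 5 and 6. Appendix E states the limitations.

## A Related works

**Guidance with and without Jacobians.** The greedy rule is the posterior guidance of Chung et al. (2023). Its refinement by numerical solvers is studied by Blasingame and Liu (2025). Jacobian-free rules are widely used (He et al., 2024; Ghorbel et al., 2026). Guo et al. (2024) show that unprojected guidance leaves a data subspace when it continues at full strength to the end of sampling. This is consistent with Theorem 4.1, since $\mu_N$ diverges in that regime.

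**Positivity of the flow Jacobian.** The closest work is McAllister et al. (2026). Their method relies on an edit to a noisy state carrying through to the output. They justify this when the flow Jacobian is positive semidefinite, as it would be for an optimal transport map, and they note that counterexamples exist. In general the flow map is neither optimal (Lavenant and Santambrogio, 2022) nor monotone (Pierret et al., 2026). Corollary 4.2 proves the principle in expectation, for state-independent edits, with no hypothesis on the Jacobian.

**Other guarantees.** Jiao, Chen and Li (2025) prove reward improvement for a stochastic sampler guided by the exact conditional expected reward. Moitra, Risteski and Rohatgi (2026) give an efficient sampler for the exponential tilt by a linear reward. Those results concern different guidance rules from the ones compared here.

**Techniques.** Bounding the flow velocity by conditional Jensen is the argument behind the transport-cost inequality of Liu, Gong and Liu (2023). Together with an integration by parts, it already gives the sign for one infinitesimal push. The entropy bound for a single push is standard data processing, and the additivity of its square root resembles group privacy (Dong, Roth and Su, 2022). Hiding structure behind a sharp decoding threshold is an idea that Xun and Price (2026) use for sampling lower bounds. We use a different code, and we compute its effect on the coupling produced by the flow.

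## B An entropic perspective

**Lemma B.1 (Entropy of a translation).** *Let $s>0$ and suppose $K=\mathrm{KL}(\xi\|p_s)<\infty$. Then*

$$\mathbb E|\epsilon_s(\xi)|\le K+\log\mathbb Ee^{|X_0|},\qquad |\mathbb E\epsilon_s(\xi)|\le\sqrt{2K}.$$

*For $h\ne0$, let $G=\int_0^1\mathbb E\langle h/|h|,D_s(\xi+\theta h)-D_s(\xi)\rangle\,d\theta$. Then $G$ is finite, and*

$$2\,\mathrm{KL}(\xi+h\|p_s)\le\Big(\sqrt{2K}+\frac{|h|}s\Big)^2-\frac{2|h|G}{s^2}.$$

*Proof.* Conditional Jensen gives $\mathbb Ee^{|\epsilon_s(Z_s)|}\le\mathbb Ee^{|X_0|}$, so the first bound follows from (1). Put $b=\mathbb E\epsilon_s(\xi)$. Integrating $-\nabla\log p_s(z)=(z-D_s(z))/s^2$ along a segment gives

$$\log\frac{p_s(z)}{p_s(z+h)}=\frac{\langle h,\epsilon_s(z)\rangle}s+\frac{|h|^2}{2s^2}-\frac1{s^2}\int_0^1\langle h,D_s(z+\theta h)-D_s(z)\rangle\,d\theta .$$

The last integrand is nonnegative because $\nabla D_s\succeq0$. If $f$ is the density of $\xi$, then

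$$0\le\mathrm{KL}(\xi+h\|p_s)=\mathbb E\log\frac{f(\xi)}{p_s(\xi+h)}=K+\frac{\langle h,b\rangle}s+\frac{|h|^2}{2s^2}-\frac{|h|G}{s^2}.\tag{3}$$

In particular $G<\infty$. If $b\neq0$, taking $h=-sb$ in (3) gives $0\le K-|b|^2/2$. Substituting $|b|\le\sqrt{2K}$ back into (3), for general $h$, proves the last claim. ∎

### B.1 Proof of Theorem 4.1

Let $\rho_j=\sqrt{2\,\mathrm{KL}(\xi_j+h_j\|p_{s_j})}$ and $\rho_0=0$. Between pushes, the guided law and $p_s$ are transported by the same map. By data processing, the guided state $\tilde z_s$ between pushes $j$ and $j+1$ satisfies

$$\sqrt{2\,\mathrm{KL}(\tilde z_s\|p_s)}\le\rho_j .\tag{4}$$

Lemma B.1 therefore gives

$$\rho_j^2\le A_j^2-\frac{2|h_j|G_j}{s_j^2},\qquad A_j=\rho_{j-1}+\frac{|h_j|}{s_j}.$$

By induction $\rho_j\le A_j\le\mu_j$. With (4) at $s=0$, this proves the entropy bound. Using $\sqrt{A^2-2x}\le A-x/A$ and $A_j\le\mu_j$, we also obtain

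$$s_j(\rho_j-\rho_{j-1})\le|h_j|-\beta_jG_j .\tag{5}$$

The output is

$$\widetilde X=Z_S+\sum_jh_j-\int_0^S\epsilon_s(\tilde z_s)\,ds,$$

and $\mathbb EZ_S=\mathbb EX_1$. The first bound of Lemma B.1 justifies taking expectations under the integral. The second bound and (4) give

$$\Big|\mathbb E\widetilde X-\mathbb EX_1-\sum_jh_j\Big|\le\sum_j\rho_j(s_j-s_{j+1})=\sum_js_j(\rho_j-\rho_{j-1}).$$

Now apply (5). ∎

### B.2 Proof of Corollary 4.2

Take $h_j=\eta_jv$ in Theorem 4.1 and project onto $v$. This gives the stated inequalities.

Each posterior is equivalent to $q$, and moving from $z$ to $z+\eta v$ tilts it by $e^{\eta\langle v,x\rangle/S^2}$. So $\eta\mapsto\langle v,D_S(z+\eta v)\rangle$ is strictly increasing unless $\langle v,X_1\rangle$ is constant. This proves strict positivity.

The limit of this function is $m^*=\sup_{x\in\operatorname{supp}q}\langle v,x\rangle$, which may be infinite. By monotone convergence, $G_1\to m^*-\langle v,\mathbb EX_1\rangle$ as $\eta_1\to\infty$. The gain cannot exceed this value, because the law of $\widetilde X$ is absolutely continuous with respect to $q$. ∎

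## C Targets that mislead a lookahead

### C.1 Proof of Proposition 5.1

Let $B=\operatorname{diag}(\delta^2,1)$ and $e=(2\delta,-1)$, and let $v$ be the unit vector along $(1,\delta)$. Then $\langle v,e\rangle>0$, and $Bv$ points along $(\delta,1)$. Fix $\delta>0$ so small that the angle between $Bv$ and $e$ exceeds $\pi-\varepsilon/2$. For large $\rho$, put $\kappa=\rho^{-3/2}$ and

$$q=(1-\kappa)\,\mathcal N(0,B^2)+\tfrac\kappa2\,\mathcal N(\rho e,B^2)+\tfrac\kappa2\,\mathcal N(-\rho e,B^2).$$

Use the path $X_1\sin\vartheta+X_0\cos\vartheta$ for $0<\vartheta\le\pi/2$, whose noise level is $\cot\vartheta$. If $f_\vartheta$ is its density, its velocity field is $\cot\vartheta\,(x+\nabla\log f_\vartheta(x))$.

Put $A=B^2\sin^2\vartheta+I\cos^2\vartheta$ and $a=\rho\sin\vartheta$. Then $f_\vartheta$ is the density of $\mathcal N(0,A)$ multiplied by

$$F(x)=1-\kappa+\kappa\, e^{-a^2\langle e,A^{-1}e\rangle/2}\cosh\big(a\langle e,A^{-1}x\rangle\big).$$

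We have $F\ge1/2$. On any fixed ball, with constants independent of $\rho$ and $\vartheta$,

$$|\nabla F|+\|\nabla^2F\|\le C\kappa(a+a^2)e^{-a^2/C+Ca}\le C'\kappa\min(a,1).$$

Since $\cot\vartheta\le\rho/a$, the velocity field differs from that of the target $\mathcal N(0,B^2)$ by $O(\kappa\rho)=O(\rho^{-1/2})$, together with its first derivative. By Grönwall's inequality, the flow from $\vartheta$ to $\pi/2$ has Jacobian $BA^{-1/2}+O(\rho^{-1/2})$ on any fixed ball, uniformly in $\vartheta$.

Now fix $\rho$ and let $\vartheta\to0$. Then $A\to I$ and the state converges to $X_0$. The posterior covariance converges locally uniformly to $\operatorname{Var}(X_1)=B^2+\rho^{1/2}ee^\top$.

Choose a ball of Gaussian measure greater than $1-\varepsilon$, then $\rho$ large, then $\vartheta$ small. The state lies in the ball with probability at least $1-\varepsilon$. On the ball, the end-to-end gradient is within angle $\varepsilon/4$ of $Bv$, and the greedy gradient is within angle $\varepsilon/4$ of $e$. Dilating $q$ by $S/\cot\vartheta$ moves the example to level $S$ and preserves these angles. ∎

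### C.2 Proof of Theorem 5.2

**Construction.** Let $U\sim\mathcal N(0,\Sigma-\Gamma)$ and $Y'\sim\mathcal N(0,\Gamma)$ be independent, and put $Y=U+Y'$. Fix $\delta\in(0,c/2)$. Let $V$ be a function of $U$ with finitely many values $u_1,\dots,u_m$ and $\mathbb E|U-V|\le\delta$. Choose distinct $\theta_1,\dots,\theta_m\in(-1,1)$, and put $\omega=\sqrt{17\log n}$.

Given $(U,Y')$ with $V=u_i$, let the $n$ coordinates of $W$ be independent, each with density

$$(2\pi)^{-1/2}e^{-x^2/2}\,(1+\theta_i\sin\omega x).$$

Let $q_n$ be the law of $(Y,W)$, and write $Z_s=(Y_s,W_s)$. A Gaussian integral shows that, given $V=u_i$, the density of $W_s$ relative to $\mathcal N(0,(1+s^2)I_n)$ is

$$L_{s,i}(w)=\prod_{k=1}^n\big(1+\theta_ia_s\sin\omega_sw^{(k)}\big),\qquad \omega_s=\frac\omega{1+s^2},\qquad a_s^2=n^{-17s^2/(1+s^2)}.$$

Hence $na_s^2$ is a negative power of $n$ for $s>c$ and a positive power for $s<c$. Below, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

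**Step 1: levels in $[1,S]$.** We have

$$\frac{p_s}{\bar p_s}(y,w)=\sum_i\mathbb P(V=u_i\mid Y_s=y)\,L_{s,i}(w).$$

Given $Y_s=y$, the variable $U$ is a nondegenerate Gaussian with mean linear in $y$. So the conditional probabilities have bounded $C^3$ norms, uniformly in $s\in[1,S]$ and in $n$.

Expand the product $L_{s,i}$. A product of $r$ sines in distinct coordinates has $k$-th derivative of norm at most $(\omega\sqrt r)^k$, as one sees by writing it in complex exponentials. Since $a_s\le n^{-17/4}$ for $s\ge1$,

$$\|L_{s,i}-1\|_{C^3}\le\omega^3\sum_{r\ge1}\frac{(na_s)^r\,r^{3/2}}{r!}=O(n^{-3}).$$

This proves (a) for large $n$, because $D_s-\bar D_s=s^2\nabla\log(p_s/\bar p_s)$.

**Step 2: an exact equation for $y_s$.** Let $\widehat U_s(z)=\mathbb E[U\mid Z_s=z]$. The variable $Y'$ and the noise in the first two coordinates are jointly independent of $(U,W_s)$. Conditioning first on $(U,Z_s)$ and then on $Z_s$ gives

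$$\dot y_s=s(\Gamma+s^2I)^{-1}\big(y_s-\widehat U_s(z_s)\big).\tag{6}$$

The matrix coefficient is bounded, and $z_s$ has the law of $Z_s$ for each $s$.

**Step 3: levels above $c$.** Fix $s>c$. Put $\Delta=U-\mathbb E[U\mid Y_s]$ and $f(Z_s)=\mathbb E[\Delta\mid Z_s]$. Then $\mathbb E|f|=\mathbb E\langle\Delta,f/|f|\rangle$, with the convention $0/0=0$.

The right-hand expectation vanishes if $W_s$ is replaced by an independent $\mathcal N(0,(1+s^2)I_n)$ vector. The $\chi^2$-divergence of the true joint law from this decoupled law is at most $(1+a_s^2)^n-1=o(1)$. Cauchy–Schwarz gives $\mathbb E|f|=o(1)$, that is,

$$\widehat U_s(z_s)=(\Sigma-\Gamma)R_s^{-2}y_s+o(1)\quad\text{in }L^1 .$$

So (6) becomes $\dot y_s=sR_s^{-2}y_s+o(1)$ in $L^1$, with an error bounded uniformly in $s$ and $n$. Dominated convergence and Grönwall's inequality give

$$\mathbb E\big|y_1-R_1R_c^{-1}y_c\big|=o(1).\tag{7}$$

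**Step 4: levels below $c$.** Given $V=u_i$, the statistic $n^{-1}\sum_k\sin\omega_sW_s^{(k)}$ has mean

$$\tfrac12\theta_ia_s\big(1-e^{-2\omega^2/(1+s^2)}\big).$$

By Hoeffding's inequality, it identifies $i$ with error probability at most $2e^{-na_s^2/C_\delta}$. Let $\widehat V_s(z)=\mathbb E[V\mid Z_s=z]$. Since the conditional mean minimizes squared error,

$$\sup_{0<s\le c-\delta}\|V-\widehat V_s(Z_s)\|_{L^2}=o(1/n).\tag{8}$$

We next show that the decoded value stays fixed along the flow. Differentiating the posterior weight $e^{-|z_s-x|^2/2s^2}$ gives

$$\frac d{ds}\widehat V_s(z_s)=\frac1s\,\mathbb E\Big[\big(V-\widehat V_s(Z_s)\big)\big(|X_0|^2-\langle X_0,\epsilon_s(Z_s)\rangle\big)\,\Big|\,Z_s=z_s\Big].$$

The second factor has $L^2$ norm $O(n)$, by conditional Jensen. By (8) and Cauchy–Schwarz, the derivative is $o(1)$ in $L^1$, uniformly on $[\delta,c-\delta]$.

Put $V^*=\widehat V_{c-\delta}(z_{c-\delta})$. We have $\mathbb E|\widehat U_s(z_s)-\widehat V_s(z_s)|\le\delta$ for every $s$, and the two omitted intervals have length $\delta$. Therefore

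$$\int_0^c\mathbb E\big|\widehat U_s(z_s)-V^*\big|\,ds\le C\delta+o(1),$$

where $C$ depends only on $\Sigma$ and $\Gamma$. Compare (6) with the equation in which $\widehat U_s(z_s)$ is replaced by $V^*$. Grönwall's inequality gives

$$\mathbb E\big|y_0-V^*-Q(y_c-V^*)\big|\le C\delta+o(1).\tag{9}$$

**Step 5: crossing the critical level.** The pair $(y_{c-\delta},V^*)$ has the law of $(Y_{c-\delta},\widehat V_{c-\delta}(Z_{c-\delta}))$. By (8), the latter is within $C\delta+o(1)$ of $(Y_c,U)$ in $L^1$. Also $\mathbb E|y_c-y_{c-\delta}|\le\sqrt2\,\delta$, because $\dot y_s$ is a conditional mean of a standard Gaussian in $\mathbb R^2$.

Together with (7) and (9), this shows that the law of $(y_1,y_0)$ is within Wasserstein-1 distance $C\delta+o(1)$ of the law of

$$\big(R_1R_c^{-1}Y_c,\ \ U+Q(Y_c-U)\big).$$

This pair is centered Gaussian. Since $\mathbb E[U\mid Y_c]=(\Sigma-\Gamma)R_c^{-2}Y_c$, its regression matrix is (2). Finally, let $\delta\to0$ along a sequence. For each $\delta$, choose $n$ so large that (a) holds and the $o(1)$ terms are below $\delta$. ∎

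## D Euler and all of its refinements

We have no Lipschitz bound for the flow of $q_n$ across level $c$ that is uniform in $n$. We therefore compare guided samplers through their densities.

**Lemma D.1 (Guided response).** *Let $q_n$ be as in Theorem 5.2. At fixed levels $S=s_1\ge\dots\ge s_N\ge1$, apply pushes $z\mapsto z+(h_j,0)+e_{j,n}(z)$, where $h_j\in\mathbb R^2$ is fixed and $\|e_{j,n}\|_{C^1}=O(n^{-2})$. Then the first two coordinates of $\mathbb E\widetilde X$ converge to $Mh$, where $h=\sum_jR_1R_{s_j}^{-1}h_j$.*

*Proof.* Let $F_n$ be the guided map from level $S$ to level $1$, including all pushes. Let $A$ be the linear flow map of $\mathcal N(0,\Sigma\oplus I_n)$ between these levels. The norms of $A$ and $A^{-1}$ are bounded in $n$. Theorem 5.2(a) and Grönwall's inequality give

$$F_n(z)=Az+(h,0)+e_n(z),\qquad\|e_n\|_{C^1}=O(n^{-2}).$$

So $F_n$ is a diffeomorphism for large $n$. Let $f_n$ be the density of $F_n(Z_S)$. Write $\bar p_1(z-(h,0))=\ell(y)\bar p_1(z)$, where $\log\ell$ is affine and independent of $n$. By change of variables,

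$$\log\frac{f_n}{\ell\bar p_1}(F_n(z))=\log\frac{p_S(z)}{\bar p_S(z)}+\log\frac{\det A}{\det\nabla F_n(z)}+\log\frac{\bar p_1(Az)}{\bar p_1(Az+e_n(z))}.$$

The three terms are $O(n^{-2})$, $O(n^{-1})$ and $O(n^{-2}(1+|z|))$. Since $\mathbb E|Z_S|=O(\sqrt n)$, we get $\mathrm{KL}(f_n\|\ell\bar p_1)\to0$. By Pinsker's inequality and (a), the total variation distance between $f_n$ and the probability density $\ell p_1$ tends to zero.

Let $\phi$ be bounded and continuous. Starting from $\ell p_1$, the expectation of $\phi$ at the output's first two coordinates is $\mathbb E[\ell(y_1)\phi(y_0)]$, computed along the unguided flow. The variable $\ell(y_1)$ is integrable and its law does not depend on $n$. So Theorem 5.2(b) lets us pass to the limit.

In the limiting pair, tilting by $\ell(y_1)$ shifts the mean of $y_1$ to $h$ and preserves the conditional law of $y_0$. Hence the first two coordinates of $\widetilde X$ converge in law to a variable with mean $Mh$.

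It remains to check uniform integrability. We have $\mathrm{KL}(f_n\|p_1)=\mathbb E_{f_n}\log\ell+o(1)=O(1)$. By data processing, the first two coordinates of $\widetilde X$ have bounded relative entropy with respect to $\mathcal N(0,\Sigma)$. By (1), their second moments are bounded, so their means converge. ∎

**Lemma D.2 (Choice of the hidden covariance).** *Let $\Sigma_0\succ0$, and let $g$ not be a nonnegative multiple of $v$. There is $B\succ0$ with $B^2\prec\Sigma_0$ and $\langle v,Bg\rangle<0$. For $\Sigma=\lambda^2\Sigma_0$ and $\Gamma=\lambda^2B^2$, we have $M=\lambda B+O(\lambda^2)$ as $\lambda\to0$.*

*Proof.* The vector $b=v-g/|g|$ satisfies $\langle v,b\rangle>0>\langle b,g\rangle$. Take $B=\delta(bb^\top+\delta I)$ with $\delta>0$ small. In (2) we then have $Q=\lambda B/c+O(\lambda^3)$, $\Sigma-\Gamma=O(\lambda^2)$ and $R_cR_1^{-1}=cI+O(\lambda^2)$. ∎

### D.1 Proof of Theorem 6.1

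Dilating the target, all levels and all step sizes by a common factor dilates the output by that factor. We may therefore assume that every level used by the schedule or by a lookahead lies in $[1,S]$.

For a centered Gaussian target with covariance $C$, we have $D_r(z)=C(C+r^2I)^{-1}z$. So $\Psi_j(z)=\varphi_j(C)z$, where $\varphi_j$ is a rational function with no poles in $(-1,\infty)$. Definition 3.1 gives $\varphi_j(0)=0$ and $\varphi_j(\infty)=1$. Define

$$\psi(x)=\sum_j\eta_j\sqrt{\frac{x+1}{x+s_j^2}}\;\varphi_j(x).$$

This function is analytic on $(-1,\infty)$ and vanishes at $0$. It is not identically zero, since $\psi(\infty)=\sum_j\eta_j>0$. Hence $\psi(x)=\kappa x^m+O(x^{m+1})$ for some $\kappa\neq0$ and some integer $m\ge1$.

Take $\Sigma_0=\operatorname{diag}(1,2)$ and $v=(1,1)/\sqrt2$. The vector $g=\kappa\Sigma_0^mv$ is not parallel to $v$. With $B$, $\Sigma$ and $\Gamma$ from Lemma D.2,

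$$\langle v,M\psi(\Sigma)v\rangle=\lambda^{2m+1}\big(\langle v,Bg\rangle+O(\lambda)\big).$$

Fix $\lambda>0$ for which this is negative. Take the targets $q_n$ constructed in Appendix C.2, with loss direction $(v,0)$.

By Theorem 5.2(a) and induction over the stages, each $\Psi_j$ differs from its linear Gaussian counterpart by $O(n^{-2})$ in $C^2$. So the pushes satisfy the hypothesis of Lemma D.1, with $h_j=\eta_j\varphi_j(\Sigma)v$ and $h=\psi(\Sigma)v$. The unguided mean of $y$ is zero. The gain therefore converges to $\langle v,M\psi(\Sigma)v\rangle<0$, and any sufficiently large $n$ gives the required target. ∎

### D.2 Proof of Theorem 6.2

Choose $B$ and $\Gamma$ by Lemma D.2, and take $q_n$ from Theorem 5.2. By Lemma D.1, the gain converges to

$$\eta\,\langle v,MR_1R_S^{-1}g\rangle=\frac{\eta\lambda}S\big(\langle v,Bg\rangle+O(\lambda)\big).$$

For small $\lambda$, this is negative for every $\eta>0$. ∎

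## E Limitations

The positive result concerns state-independent pushes, and so it covers Jacobian-free guidance only for linear losses. It holds in expectation, for an exact model and the exact flow. We do not treat learned or discretized samplers.

The negative results are worst-case statements. Theorem 6.1 uses a large dimension, and a plane in which the data vary on a scale below the smallest level the lookaheads visit. It does not contradict the convergence of lookahead gradients for a fixed regular target as the grid is refined.

The best constant in Remark 4.4 lies in $[1/2,\,2/\pi]$, and we have not determined it.
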